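# Terminal States Can Replace Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The successor representation (SR) and the default representation (DR) are usually compressed by keeping their top eigenvectors. The *terminal representation* (TR) avoids eigenvectors, but it presupposes a set of terminal states, and it is unclear how much of the DR it retains. We show that good terminal states always exist and can be found. For arbitrary dynamics, reversible or not, the TR of at most $4k$ states reconstructs the DR with worst-case row error at most $\frac8k\sum_{i>k}|\zeta_i|$, where $\zeta_i$ are the eigenvalues of the DR. No condition number appears. With $8k$ states, the nuclear-norm error is within an absolute constant of the best rank-$k$ approximation. In reversible planar environments with $S$ states, including standard gridworlds, the sum over eigenvalues disappears: $O(k\log S)$ greedily chosen states match the top $k$ eigenvectors in operator norm up to a factor $O(\log S)$. Both planarity and reversibility are needed for this. We also give a model-free rule that discovers terminal states from trajectories, and show that one discovered set supports accurate planning for all goals at once.

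## 1 Introduction

The SR [1] and the DR [2, 3] describe each state by the trajectories that leave it. Both are $S\times S$ matrices, so applications typically keep only a few eigenvectors [4, 5]. For reversible dynamics this truncation is optimal. For non-reversible dynamics it can lose almost everything.

Esterhuysen and Jonsson [6] propose the TR, which has one column per terminal state and requires neither eigenvectors nor reversibility. They observe that any demarcated states could serve as terminals, and leave open how to formalise this and how to discover such states. Behind this lies a basic question: *can a few well-chosen states carry as much information as a few eigenvectors?*

We answer it with four results.

- **Arbitrary dynamics** - The eigenvalues of the DR alone bound the error achievable with $O(k)$ terminal states (Theorem 4.2), even when its eigenvectors are useless (Theorem 4.4).
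- **Near-optimality** - In nuclear norm, $O(k)$ terminal states are within a constant factor of every rank-$k$ representation (Theorem 4.3).
- **Planar environments** - For reversible planar dynamics the comparison holds in operator norm, up to logarithms, on every instance (Theorem 5.1). Dropping either assumption costs a power of $S$ (Theorem 5.2).
- **Discovery and transfer** - A marking rule finds terminal states from experience (Theorem 6.1), and these states serve all tasks simultaneously (Theorem 6.2).

## 2 Background

**Linearly-solvable Markov decision process:** An LMDP [7] has a set $\mathcal S$ of $S\ge2$ non-terminal states, rewards $\mathcal R(s)<0$, a temperature $\lambda$ and a default policy. We allow its set of terminal states to be empty. Let $P$ be the substochastic matrix of default transitions within $\mathcal S$. Put $R=\operatorname{diag}(e^{\mathcal R/\lambda})$ and $D=RP$. The exponentiated optimal value $z=e^{v/\lambda}$ solves
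$$z=b+Dz,$$
where $b\ge0$ collects the contribution of terminal rewards. The optimal policy moves from $s$ to $s'$ with probability $D(s,s')z(s')/z(s)$, and terminates with probability $b(s)/z(s)$.

We call any vector $b\ge0$ a *task*. This covers all terminal rewards. It also covers reaching an arbitrary goal $g\in\mathcal S$, for which $b$ is a multiple of the unit vector $e_g$.

**Default representation:** The DR on $\mathcal S$ is $(R^{-1}-P)^{-1}$. For constant rewards it is proportional to the discounted SR, so our compression results also apply to the SR of any policy in any finite MDP.

Call a matrix $L$ a *generator* if it is invertible, its off-diagonal entries are non-positive, and $L\mathbf 1\ge0$. We write $Z=L^{-1}$. The choice $L=R^{-1}-P$ gives the DR, and $L=I-D$ gives the DR with rescaled columns.

Let $L_B$ be the principal submatrix on $B$. Inequalities between arrays are entrywise. We use the following standard facts about nonsingular M-matrices [8, Chapter 6].

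- Each $L_B$ is a generator, with $\det L_B>0$ and $L_B^{-1}\ge0$.
- The entries of $(L_B+qI)^{-1}$ increase with $B$ and decrease with $q\ge0$.
- The eigenvalues of $L$, and hence of $Z$, have positive real part.

**Terminal representation:** Declare a set $C\subseteq\mathcal S$ terminal and let $U=\mathcal S\setminus C$. Its TR [6] is the $S\times|C|$ matrix $M_C$ that equals the identity on $C$ and
$$(I-D_U)^{-1}D_{U,C}=-L_U^{-1}L_{U,C}$$
on $U$. Both choices of $L$ give the same TR. Let $Z^C$ be $L_U^{-1}$ padded with zeros. The rows of $LZ=I$ indexed by $U$ give
$$Z=M_C\,Z_{C,\cdot}+Z^C.\tag{1}$$
The TR and $|C|$ rows of the DR thus form a non-negative factorisation of rank at most $|C|$. Its error is $Z^C$, which decreases entrywise as $C$ grows.

**Measuring error:** Let $\|\cdot\|_\infty$ be the largest absolute row sum. For the SR, this is the worst value error over all states and all rewards bounded by one.

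Fix a positive measure $\nu$ with $\nu^\top L\ge0$, for example the occupancy $\nu_0^\top Z$ of a fully supported start distribution $\nu_0$. The operator norm $\|\cdot\|_2$, the nuclear norm $\|\cdot\|_*$ and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $Z$ refer to $\ell^2(\nu)$. We set $\sigma_i=0$ for $i>S$. The best rank-$k$ approximation has errors $\sigma_{k+1}$ and $\sum_{i>k}\sigma_i$ in these two norms.

Order the eigenvalues of $Z$ as $|\zeta_1|\ge|\zeta_2|\ge\cdots$. We call $L$ *reversible* if $\operatorname{diag}(\nu)L$ is symmetric. In that case $\sigma_i=\zeta_i$, and the top eigenvectors give the best approximation. Throughout, $1\le k<S$, and $O(\cdot)$ hides only absolute constants.

## 3 Related work

For reversible dynamics, (1) is a Nyström approximation of a positive definite matrix. Known column selection results then give nuclear error $O(\sum_{i>k}\zeta_i)$ with $O(k)$ columns [9], and operator error $O(\frac1k\sum_{i>k}\zeta_i)$ with $O(k\log k)$ columns [10]. Closest to our aim, Fornace and Lindsey [11] compress reversible Markov chains onto selected states and bound the loss by a Nyström error. These results use symmetry. Section 4 removes that assumption and controls every row, while Section 5 removes the sum over eigenvalues for planar chains. We know of no earlier version of either statement.

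Our random terminal sets are the roots of Wilson's random forests [12]. Avena and Gaudillière [13] describe their determinantal law and compute their mean hitting time without assuming reversibility. For positive definite matrices, the expectation in Lemma 4.1 appears in [14]. We treat that lemma as a known tool. Our marking rule is related to the last-exit construction behind the Markov chain tree theorem [15], and Theorem 6.2 is an LMDP counterpart of hitting long shortest paths by sampling [16].

The planar proof borrows from two lines of work. Spreading metrics and padded partitions [17, 18] were used to bound higher eigenvalues by Kelner, Lee, Price and Teng [19]. The minimal region in Lemma A.1 follows the idea of the planar grid theorem [20] and its use in routing [21]. We combine these with a winding-number argument that extracts a single well-connected state.

## 4 Terminal states for arbitrary LMDPs

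For a time scale $t>0$, define
$$K_t=(I+tL)^{-1},\qquad d(t)=\operatorname{tr}K_t=\sum_i\frac{\zeta_i}{\zeta_i+t}.$$
The quantity $d(t)$ is a soft count of the eigenvalues above $t$. Let $\mathbb Q_t$ be the law on subsets of $\mathcal S$ given by
$$\mathbb Q_t(C)=\frac{t^{S-|C|}\det L_{\mathcal S\setminus C}}{\det(I+tL)}.$$

**Lemma 4.1.** *If $C\sim\mathbb Q_t$, then $\mathbb E\,Z^C=tK_t$, and for every $B\subseteq\mathcal S$,*
$$\Pr(B\subseteq C)=\frac{\det(I+tL)_{\mathcal S\setminus B}}{\det(I+tL)}.$$
*In particular, $\Pr(s\in C)=K_t(s,s)$ and $\mathbb E|C|=d(t)$.*

*Proof:* See Appendix A.1. ∎

**Worst-case error:** One draw from $\mathbb Q_t$ serves each state well on average. Repeating it and taking a union bound would cost a factor $\log S$. We instead resample only among the poorly served states, halving the time scale in each round.

**Theorem 4.2.** *For every generator and every $t>0$, some set $C$ has $|C|\le2d(t)$ and $\|Z^C\|_\infty\le8t$. Consequently, for every $k$, some set of at most $4k$ states satisfies*
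$$\|Z-M_CZ_{C,\cdot}\|_\infty\le\frac8k\sum_{i>k}|\zeta_i|.$$

*Proof:* See Appendix A.2. ∎

The matrix $Z$ need not be diagonalisable, and its eigenvalues may be complex.

**Optimality:** Because Theorem 4.2 loses no logarithm, it yields a constant-factor comparison with all low-rank representations.

**Theorem 4.3.** *For every generator and every $k$, some set of at most $8k$ states satisfies*
$$\|Z-M_CZ_{C,\cdot}\|_*\le73\min_{\operatorname{rank}X\le k}\|Z-X\|_*.$$
*Moreover,*
$$\sigma_{8k+1}\le\frac8k\sum_{i>k}|\zeta_i|.$$

*Proof:* See Appendix A.3. ∎

For general matrices, eigenvalues give no upper bound on singular values. The second inequality shows that for the DR they do, however asymmetric the dynamics.

**Eigenvectors:** The eigenvalues certify that compression is possible, but the eigenvectors need not achieve it.

**Theorem 4.4.** *For every $S$ there is an LMDP whose DR has distinct positive eigenvalues and the following property. For every $k$, each matrix $X$ with columns in the span of the top $k$ right eigenvectors has $\|Z-X\|_\infty\ge(S-k)/2$, while some set of at most $k$ states has $\|Z^C\|_\infty\le S/k$.*

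*Proof:* See Appendix A.4. ∎

## 5 Terminal states for planar LMDPs

Call $L$ *planar* if the undirected graph of its non-zero off-diagonal entries is planar. A four-connected gridworld with the uniform default policy is planar and reversible, whatever its walls and rewards. For such environments we can compete with $\zeta_{k+1}$ itself.

**Greedy selection:** Let $\tilde L=\operatorname{diag}(\nu)^{1/2}L\operatorname{diag}(\nu)^{-1/2}$ and $p=\lceil\log_2S\rceil$. Given a target error $t$, start from $C=\emptyset$ and repeat:

1. Set $U=\mathcal S\setminus C$ and $K=(I+t\tilde L_U)^{-1}$.
2. Stop if $\mathbf 1^\top K^{2p-1}\mathbf 1\le2^{-(2p-1)}$.
3. Set $g=K^p\mathbf 1$, and add to $C$ a state $x$ that maximises $g(x)^2/K(x,x)$.

The algorithm uses polynomially many arithmetic operations. It needs no eigenvectors, no planar embedding and no knowledge of $k$.

**Theorem 5.1.** *There is an absolute constant $\alpha$ such that the following holds for every reversible planar generator. Greedy selection returns a set with $\|Z^C\|_2\le t$, and $|C|=O(k\log S)$ whenever $t\ge\alpha\,\zeta_{k+1}\log S$. In particular, some set of $O(k\log S)$ states satisfies*
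$$\|Z-M_CZ_{C,\cdot}\|_2\le O(\log S)\min_{\operatorname{rank}X\le k}\|Z-X\|_2.$$

*Proof:* See Appendix A.5. ∎

There is no assumption on degrees, on the size of transition probabilities, or on the decay of the spectrum. The theorem is an approximate converse to Cauchy interlacing. Deleting $k$ states cannot raise the smallest eigenvalue of $L$ above its $(k+1)$-st smallest eigenvalue. In the plane, deleting $O(k\log S)$ states raises it to within a factor $O(\log S)$ of that value.

The proof rests on a dichotomy. If the environment can be cut cheaply into many pieces, then $Z$ has more than $k$ large eigenvalues. Otherwise some region supports two flows that cross each other, and planarity turns these flows into one state that is well connected to the region.

**Sharpness:** In the following examples the reward is constant, $L=(1+S^{-2})I-P$, and $\nu$ is uniform.

**Theorem 5.2.** *For infinitely many $S$ there are:*

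1. *a reversible, non-planar LMDP with $\sigma_2\le1$;*
2. *a planar, non-reversible LMDP with $\sigma_2\le S^{2/3}$;*
3. *a gridworld with $\zeta_{k+1}\le4S/k$ for all $k$.*

*In the first two, every set with $1\le|C|\le S/4$ has $\|Z^C\|_2,\|Z^C\|_\infty\ge S/(16|C|)$. In the third, every set with $1\le|C|\le S^{1/3}$ has $\|Z^C\|_2=\Omega(S\log S/|C|)$.*

*Proof:* See Appendix A.6. ∎

The first example shows that Theorem 4.2 is tight up to constants. The first two show that Theorem 5.1 needs both hypotheses.

**Limitations:** The third example shows that at least one of the two logarithms in Theorem 5.1 is necessary. We do not know whether the other can be removed. Our results are tabular, and the constructions in Sections 4 and 5 use the model. The next section gives a model-free construction.

## 6 Additional properties: online discovery and transfer

In this section $L=I-D$, so that $t$ is measured in environment steps.

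**Discovery:** The agent maintains a set of marks, initially empty. In each episode it follows the optimal policy of some task. At every visited state $s\in\mathcal S$, including the first, it applies this rule:

> With probability $1/(t+1)$, mark $s$ and end the episode. Otherwise, remove any mark from $s$ and continue.

The task $b=L\mathbf 1$ has $z=\mathbf 1$ and needs no model. Its policy is the default policy, stopped at $s$ with probability $1-e^{\mathcal R(s)/\lambda}$.

**Theorem 6.1.** *Fix in advance any finite sequence of tasks and start states, with $z>0$ at each start. Let $V$ be the set of states visited in these episodes. The final set of marks equals $C\cap V$ for a suitably coupled $C\sim\mathbb Q_t$. Hence its expected size is at most $d(t)$. If every state is used as a start, its law is exactly $\mathbb Q_t$.*

*Proof:* See Appendix A.7. ∎

The rule stores only the marks, and the law $\mathbb Q_t$ does not depend on which tasks were practised.

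**Transfer:** Values are logarithms of $z$, so transfer requires small *relative* error, even where $z$ is exponentially small. Given a task $b$, set $z_0=M_CZ_{C,\cdot}b$. Obtain $z_{j+1}$ by applying the backup $b+Dz_j$ outside $C$, keeping the entries on $C$ fixed.

**Theorem 6.2.** *Let $\delta\in(0,1)$, and let $C$ contain $\lceil\log_2(S^2/\delta)\rceil$ independent draws from $\mathbb Q_t$. With probability at least $1-\delta$, the following hold for all tasks simultaneously.*

1. *From any state with $z>0$, the optimal policy reaches $C$ or terminates within $2t$ expected steps.*
2. *For every $\varepsilon\in(0,1)$ and $j\ge\lceil4t\rceil\lceil\log_2(1/\varepsilon)\rceil$, we have $(1-\varepsilon)z\le z_j\le z$.*

*Proof:* See Appendix A.8. ∎

For $t=\frac1k\sum_{i>k}|\zeta_i|$, the draws contain $O(k\log(S/\delta))$ states in expectation. The guarantee includes goals outside $C$, and bounds the value error by $\lambda\log\frac1{1-\varepsilon}$. By Theorem 6.1, independent runs of the marking rule supply a valid $C$ even before exploration is complete, provided each run also treats its unvisited states as terminal.

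## 7 Conclusion

The TR does not depend on being given terminal states. In every finite environment, suitable terminals make it a constant-factor optimal compression of the DR in nuclear norm, with a constant-factor increase in rank. In reversible planar environments they match eigenvectors in operator norm up to logarithms. Terminals that support all tasks can be discovered from trajectories alone. Closing the logarithmic gap in the planar case and extending discovery to function approximation remain open.

## References

[1] P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.

[2] P. Piray and N. Daw. Linear reinforcement learning in planning, grid fields, and cognitive control. *Nature Communications*, 2021.

[3] H. T. Tse, S. Chandrasekar and M. C. Machado. Reward-aware proto-representations in reinforcement learning. *NeurIPS*, 2025.

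[4] S. Mahadevan and M. Maggioni. Proto-value functions. *JMLR*, 2007.

[5] M. C. Machado, A. Barreto, D. Precup and M. Bowling. Temporal abstraction in reinforcement learning with the successor representation. *JMLR*, 2023.

[6] A. Esterhuysen and A. Jonsson. The terminal representation in reinforcement learning. arXiv:2605.31289, 2026.

[7] E. Todorov. Linearly-solvable Markov decision problems. *NIPS*, 2006.

[8] A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[9] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[10] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.

[11] M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

[12] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

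[13] L. Avena and A. Gaudillière. Two applications of random spanning forests. *Journal of Theoretical Probability*, 2018.

[14] M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[15] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.

[16] J. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 1991.

[17] P. Klein, S. Plotkin and S. Rao. Excluded minors, network decomposition, and multicommodity flow. *STOC*, 1993.

[18] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *SoCG*, 1999.

[19] J. Kelner, J. R. Lee, G. Price and S.-H. Teng. Metric uniformization and spectral bounds for graphs. *Geometric and Functional Analysis*, 2011.

[20] N. Robertson, P. Seymour and R. Thomas. Quickly excluding a planar graph. *Journal of Combinatorial Theory B*, 1994.

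[21] C. Chekuri, S. Khanna and F. B. Shepherd. Edge-disjoint paths in planar graphs. *FOCS*, 2004.

## A Theory

### A.1 Proof of Lemma 4.1

Every matrix satisfies
$$\det(I+tL)=\sum_{U\subseteq\mathcal S}t^{|U|}\det L_U,$$
where the empty determinant is one. Hence $\mathbb Q_t$ is a probability law. Differentiating with respect to $L(s',s)$ gives
$$t\det(I+tL)\,K_t(s,s')=\sum_Ut^{|U|}\det L_U\;Z^{\mathcal S\setminus U}(s,s'),$$
which is $\mathbb EZ^C=tK_t$. Restricting the first sum to $U\subseteq\mathcal S\setminus B$ gives the inclusion probabilities. The case $B=\{s\}$ follows from Cramer's rule. ∎

### A.2 Proof of Theorem 4.2

**Construction.** Let $B_0=\mathcal S$ and $t_j=2^{-j}t$. Given $B_j$, draw $C_j\subseteq B_j$ from the law $\mathbb Q_{t_j}$ of the generator $L_{B_j}$. Let $a_j=L_{B_j\setminus C_j}^{-1}\mathbf 1$, padded with zeros, and put
$$B_{j+1}=\{s:a_j(s)>4t_j\}\subseteq B_j,\qquad C=\bigcup_jC_j.$$

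**Size.** Since $(I+t_jL_{B_j})\mathbf 1\ge\mathbf 1$, Lemma 4.1 gives $\mathbb E[a_j(s)\mid B_j]\le t_j$. By Markov's inequality, $\Pr(s\in B_j)\le4^{-j}$. In particular, $B_j$ is eventually empty almost surely. For $s\in B_j$, monotonicity gives
$$\Pr(s\in C_j\mid B_j)=t_j^{-1}(L_{B_j}+t_j^{-1}I)^{-1}(s,s)\le2^jK_t(s,s).$$
Therefore $\mathbb E|C|\le\sum_j2^j4^{-j}d(t)=2d(t)$. Fix a terminating outcome with $|C|\le2d(t)$.

**Error.** We use a maximum principle: if $f\ge0$ outside a set $W$ and $Lf\ge0$ on $W$, then $f\ge0$ everywhere. Indeed, the sign pattern of $L$ gives $L_Wf_W\ge0$, and $L_W^{-1}\ge0$.

Let $u=Z^C\mathbf 1$. Let $m_j$ be the maximum of $u$ outside $B_j$, with an empty maximum equal to zero. Take $f=a_j+m_j\mathbf 1-u$ and $W=B_j\setminus C$. Outside $W$ we have $u\le m_j$, so $f\ge0$ there. On $W$ we have $La_j=Lu=\mathbf 1$, so $Lf=m_jL\mathbf 1\ge0$.

Hence $u\le a_j+m_j\mathbf 1$, which gives $m_{j+1}\le m_j+4t_j$. Summing, $\|Z^C\|_\infty=\max u\le8t$.

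**Eigenvalues.** Since $\operatorname{Re}\zeta_i>0$, we have $|\zeta_i/(\zeta_i+t)|\le\min(1,|\zeta_i|/t)$. Thus
$$d(t)\le k+\frac1t\sum_{i>k}|\zeta_i|.\tag{2}$$
The choice $t=\frac1k\sum_{i>k}|\zeta_i|$ gives $d(t)\le2k$. ∎

### A.3 Proof of Theorem 4.3

Let $N=\operatorname{diag}(\nu)$. The adjoint $L^*=N^{-1}L^\top N$ is a generator with the same $d(t)$. Apply Theorem 4.2 to both $L$ and $L^*$, and let $C$ be the union of the two sets. Then
$$|C|\le4d(t),\qquad Z^C\mathbf 1\le8t\mathbf 1,\qquad\nu^\top Z^C\le8t\,\nu^\top.$$
By Cauchy–Schwarz, $(Z^Cf)^2\le8t\,Z^C(f^2)$ entrywise. Summing against $\nu$ gives $\|Z^C\|_2\le8t$.

Take $t=\frac1k\sum_{i>k}|\zeta_i|$. By (1) and (2), $Z-Z^C$ has rank at most $8k$, so $\sigma_{8k+1}\le8t$. This proves the second claim.

For the first claim, note that $NL+L^\top N$ is symmetric, with non-positive off-diagonal entries and non-negative row sums. It is therefore positive semidefinite, and in $\ell^2(\nu)$,
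$$\|(I+tL)f\|^2\ge\|f\|^2+\|tLf\|^2.$$
So $K_t$ and $tLK_t$ are contractions. Since $K_t=t^{-1}Z\,(tLK_t)$, the $i$-th singular value of $K_t$ is at most $\min(1,\sigma_i/t)$. Hence
$$d(t)\le\|K_t\|_*\le k+\frac1t\sum_{i>k}\sigma_i.$$

Now take $t=\frac1k\sum_{i>k}\sigma_i$, so that again $|C|\le8k$. Since $Z-Z^C$ has rank at most $8k$, the $(8k+i)$-th singular value of $Z^C$ is at most $\sigma_i$. Bounding its first $9k$ singular values by $8t$ gives
$$\|Z^C\|_*\le72kt+\sum_{i>k}\sigma_i=73\sum_{i>k}\sigma_i.\qquad∎$$

### A.4 Proof of Theorem 4.4

Take the deterministic corridor $1\to2\to\cdots\to S\to\tau$, with $\tau$ terminal. Choose rewards so that $1>R_{11}>\cdots>R_{SS}$ and $\prod_iR_{ii}\ge\frac12$. The DR is upper triangular, with $Z(i,j)=\prod_{l=i}^jR_{ll}\in[\frac12,1]$ for $i\le j$.

Its top $k$ eigenvectors are supported on $\{1,\dots,k\}$. Row $k+1$ of $X$ therefore vanishes, while that row of $Z$ sums to at least $(S-k)/2$.

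Now let $C$ consist of the multiples of $\lceil S/k\rceil$. Then $|C|\le k$, and each row of $Z^C$ has at most $S/k$ non-zero entries, each at most one. ∎

### A.5 Proof of Theorem 5.1

A *network* is a simple planar graph $(V,E)$ with $|V|\le S$, edge weights $w_e>0$ and a probability measure $m$ on $V$. For $\phi:V\to\mathbb R$, let $|\nabla_e\phi|$ be the absolute difference across $e$, and write
$$\mathcal E(\phi)=\sum_ew_e|\nabla_e\phi|^2,\qquad m(\phi)=\sum_vm(v)\phi(v).$$
A *split* of $W\subseteq V$ is a partition of $W$ into two parts, each of mass at least $m(W)/3$.

**Lemma A.1.** *Suppose that capacities $c_e\ge0$ satisfy $\sum_ec_e^2/w_e\le\Gamma$, and that every split of $V$ cuts capacity at least one. Then some vertex $x$ satisfies, for all $\phi$,*
$$\phi(x)^2\le O(1)\big(m(\phi^2)+\Gamma\log S\cdot\mathcal E(\phi)\big).$$

*Proof.* We may assume $\phi\ge0$, since passing to $|\phi|$ does not increase $\mathcal E$.

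Set all capacities below $1/(6S)$ to zero and multiply the others by 8. There are fewer than $3S$ edges, so every split now cuts capacity more than 4. Thus
$$c(\partial Y)\le4\ \Longrightarrow\ m(Y)<\tfrac13\ \text{ or }\ m(Y)>\tfrac23.\tag{3}$$
Every non-zero capacity is at least $1/S$, and $\sum_ec_e^2/w_e\le64\Gamma$.

**Step 1: a minimal region.** Add a vertex $o$, joined by a zero-capacity edge to one vertex of each component. The resulting graph is connected and planar. Choose an inclusion-minimal $X\subseteq V$ such that $m(X)>\frac23$, $c(\partial X)\le4$, and $(V\cup\{o\})\setminus X$ is connected. Such a set exists because $V$ qualifies.

Contract the complement of $X$ into $o$, delete loops and keep parallel edges. Raise the capacity of one edge at $o$ until the total capacity at $o$ is exactly 4. Call this connected planar graph $H$. For $Y\subseteq X$, let $\beta(Y)$ be the capacity between $Y$ and $o$, and let $Y'=X\setminus Y$. We claim that
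$$c(Y,Y')<\beta(Y)\ \Longrightarrow\ m(Y')<\tfrac13.\tag{4}$$

Let $Y_0$ be the union of the components of $Y$ that are adjacent to $o$. It is non-empty, and $\beta(Y_0)=\beta(Y)$. The set $X_0=X\setminus Y_0$ has connected complement, and
$$c(\partial X_0)\le c(Y,Y')+\beta(X_0)<\beta(Y_0)+\beta(X_0)=4.$$
Minimality and (3) give $m(X_0)<\frac13$. Since $Y'\subseteq X_0$, (4) follows.

Because $m(X)>\frac23$, (4) implies that for all $Y\subseteq X$,
$$c(Y,Y')\ge\min\{\beta(Y),\beta(Y')\}\tag{5}$$
and $\beta(Y)\le c(Y,Y')+12\,m(Y)$. Integrating the latter over the level sets of $\phi$ gives
$$\sum_{v\in X}\beta(v)\phi(v)\le\sum_{e\subseteq X}c_e|\nabla_e\phi|+12\,m(\phi).\tag{6}$$

**Step 2: two crossing flows.** Fix a plane drawing of $H$. After dividing some edges at $o$ into parallel edges, group the edges at $o$ into four cyclically consecutive arcs of capacity one each. Write $\beta=\beta_1+\beta_2+\beta_3+\beta_4$ accordingly.

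We have $(\beta_1-\beta_3)(Y)=(\beta_3-\beta_1)(Y')$, and by (5) this is at most $c(Y,Y')$. The max-flow min-cut theorem gives a flow from $\beta_1$ to $\beta_3$ inside $X$ that respects $c$. Closing it through $o$ gives a circulation $f_1$ in $H$. Construct $f_2$ from $\beta_2$ and $\beta_4$ in the same way.

Every circulation in a plane graph is a difference of face potentials. So there is a map $\Phi$ from faces to $\mathbb R^2$ such that, for each oriented edge,
$$\Phi(\text{left of }e)-\Phi(\text{right of }e)=(f_1(e),f_2(e)).$$
Let $I_e$ be the directed segment from the image of the right face to that of the left face. Its length is at most $\sqrt2\,c_e$. The segments of the edges leaving any one vertex form a closed polygon. At $o$, the four arcs contribute straight displacements $(1,0),(0,1),(-1,0),(0,-1)$, so the polygon is a unit square traversed once.

Take a point $\xi$ in the concentric square of side $\frac12$, lying on no segment. Let $\omega(e)$ be the signed angle that $I_e$ subtends at $\xi$, divided by $2\pi$. Reversing $e$ changes the sign of $\omega(e)$, so $\omega$ is a flow. Its net outflow at each vertex is a winding number, and hence an *integer*. At $o$ this integer is $\pm1$.

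For an edge at $o$, the segment has length $c_e$ and lies at distance at least $\frac14$ from $\xi$, so $|\omega(e)|\le c_e$. For any edge, if $y_e$ is the midpoint of $I_e$, then
$$|\omega(e)|\le\min\{1,\ c_e/|\xi-y_e|\}.$$
Choose $\xi$ uniformly and integrate in polar coordinates around $y_e$. Since $c_e=0$ or $c_e\ge1/S$, this gives $\mathbb E\,\omega(e)^2=O(c_e^2\log S)$. We can therefore fix $\xi$ with
$$\sum_{e\subseteq X}\omega(e)^2/w_e=O(\Gamma\log S).\tag{7}$$

**Step 3: a single source.** For $Y\subseteq X$, let $F(Y)$ be the sum of $|\omega(e)|$ over the edges of $H$ leaving $Y$. We claim that some $x\in X$ has $F(Y)\ge1$ for every $Y\ni x$.

Otherwise $X$ is covered by sets with $F<1$. Choose such a cover with the smallest sum of cardinalities. Cut functions satisfy
$$F(Y_1\setminus Y_2)+F(Y_2\setminus Y_1)\le F(Y_1)+F(Y_2).$$
If two members intersected, one of them could be replaced by its difference with the other, giving a smaller cover. The cover is therefore a partition. The net outflow of each part is an integer of absolute value below one, so it is zero. But the net outflow of $X$ is $\pm1$, a contradiction.

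Extend $\phi$ by $\phi(o)=0$ and integrate $F\ge1$ over the level sets containing $x$. Together with (6), this gives
$$\phi(x)\le\sum_{e\subseteq X}|\omega(e)||\nabla_e\phi|+\sum_{v\in X}\beta(v)\phi(v)\le\sum_{e\subseteq X}\big(|\omega(e)|+c_e\big)|\nabla_e\phi|+12\,m(\phi).$$
Cauchy–Schwarz and (7) finish the proof. ∎

The next lemma uses the planar padded partition theorem [17, 18], in the following form. There is an absolute $\eta>0$ such that every planar graph with non-negative edge lengths has, for each $\Delta>0$, a random partition into cells of diameter at most $\Delta$ in its shortest-path distance. Each vertex has probability at least $\frac12$ of lying at distance at least $\eta\Delta$ from all other cells. We call such a vertex *padded*.

**Lemma A.2.** *For every network, every $k\ge1$ and every $\Gamma>0$, at least one of the following holds.*

*(a) There are $2k+2$ functions $\phi_i:V\to[0,1]$ with disjoint supports, such that $m(\phi_i^2)\ge\frac1{10(k+1)}$ and $\sum_i\mathcal E(\phi_i)=O(k/\Gamma)$.*

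*(b) Some vertex $x$ satisfies $\phi(x)^2\le O(1)\big(k\,m(\phi^2)+\Gamma\log S\cdot\mathcal E(\phi)\big)$ for all $\phi$.*

*Proof.* Let $\theta=\frac1{20(k+1)}$. A vertex of mass at least $\theta/3$ satisfies (b), so assume there is none. Then every $W$ with $m(W)>\theta$ has a split.

For edge vectors write $\|y\|_w^2=\sum_ew_ey_e^2$. Associate with each split of $W$ the indicator of the edges between its two parts. Let $y_W$ minimise $\|\cdot\|_w$ over the convex hull of these indicators.

Suppose that $\|y_W\|_w^2\ge1/\Gamma$ for some $W$ with $m(W)>\theta$. Set $c_e=w_ey_W(e)/\|y_W\|_w^2$. Then $\sum_ec_e^2/w_e\le\Gamma$, and the optimality condition for $y_W$ says that every split of $W$ cuts capacity at least one. Lemma A.1, applied to the network induced on $W$ with measure $m/m(W)$, gives (b).

Otherwise, partition $V$ recursively. Split each piece $W$ of mass above $\theta$ at random, using a distribution whose mean indicator is $y_W$. Let $\ell_e$ be the probability that $e$ is cut. Let $\mathcal W_j$ be the family of pieces arising with mass in $(\theta(3/2)^j,\theta(3/2)^{j+1}]$. Then
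$$\ell=\sum_{j\ge0}\mathbb E\sum_{W\in\mathcal W_j}y_W.$$
A child has at most two thirds of its parent's mass. The pieces in $\mathcal W_j$ are therefore disjoint, and there are at most $(2/3)^j/\theta$ of them. The triangle inequality gives
$$\|\ell\|_w\le\sum_{j\ge0}\sqrt{\frac{(2/3)^j}{\theta\Gamma}}\le\frac6{\sqrt{\theta\Gamma}}.$$

Use $\ell$ as edge lengths. Two vertices within distance $\frac12$ share a final piece with probability at least $\frac12$, and final pieces have mass at most $\theta$. Hence every set of diameter at most $\frac12$ has mass at most $2\theta$.

Apply the padded partition theorem with $\Delta=\frac12$, and fix an outcome whose padded vertices have mass at least $\frac12$. Merge cells greedily into groups whose padded mass lies in $[2\theta,4\theta)$. This produces at least $(\frac12-2\theta)/(4\theta)\ge2k+2$ groups $G_i$. Define
$$\phi_i=\min\{1,\ (2/\eta)\operatorname{dist}(\cdot,V\setminus G_i)\}.$$
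Each $\phi_i$ is supported in $G_i$ and equals one on its padded vertices. An edge meets at most two supports, so $\sum_i\mathcal E(\phi_i)\le8\eta^{-2}\|\ell\|_w^2=O(k/\Gamma)$. This is (a). ∎

**Analysis of greedy selection.** The matrix $\tilde L$ is symmetric positive definite. Thus $K$ is positive definite, entrywise non-negative and a contraction. Norms of vectors below are Euclidean. Let $\Psi=\mathbf 1^\top K^{2p-1}\mathbf 1$.

*Error at termination.* The spectral radius of a non-negative matrix is at most the sum of its entries. At termination, the largest eigenvalue of $K$ is therefore at most $\frac12$. All eigenvalues of $\tilde L_U$ are then at least $1/t$, so $\|Z^C\|_2\le t$.

*A good state exists.* Consider an iteration that does not stop. The moments $\mathbf 1^\top K^j\mathbf 1$ are log-convex in $j$, so
$$\frac{\|g\|^2}{\Psi}\ge\Big(\frac\Psi S\Big)^{1/(2p-1)}\ge\frac14.\tag{8}$$
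Let $A=K^{-1}=I+t\tilde L_U$. Then $g>0$, $Ag=K^{p-1}\mathbf 1\ge0$ and $g^\top Ag=\Psi$. Define a network on $U$, and vertex weights $\kappa$, by
$$w_{uv}=-\frac{A(u,v)g(u)g(v)}{\|g\|^2},\qquad m(v)=\frac{g(v)^2}{\|g\|^2},\qquad\kappa(v)=\frac{g(v)(Ag)(v)}{\|g\|^2}.$$
By (8), $\kappa\ge0$ has total mass at most 4. Writing $g\phi$ for the entrywise product and expanding,
$$J(\phi):=\frac{(g\phi)^\top A(g\phi)}{\|g\|^2}=\mathcal E(\phi)+\sum_v\kappa(v)\phi(v)^2.$$

Apply Lemma A.2 with $\Gamma=k/\log S$. In case (a), $\sum_iJ(\phi_i)=O(\log S)$. So $k+1$ of the functions have $J(\phi_i)=O(\log S)/(k+1)$, and hence $J(\phi_i)=O(\log S)\,m(\phi_i^2)$. Each edge meets at most two supports, so every combination $\phi=\sum a_i\phi_i$ of these functions satisfies
$$J(\phi)\le2\sum_ia_i^2J(\phi_i)=O(\log S)\,m(\phi^2).$$
The vectors $g\phi$, padded with zeros, span a space of dimension $k+1$. The Courant–Fischer theorem for $I+t\tilde L$ gives $t/\zeta_{k+1}=O(\log S)$. This contradicts $t\ge\alpha\zeta_{k+1}\log S$ when $\alpha$ is a large enough absolute constant.

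So case (b) holds. We have $\mathcal E(\phi)\le J(\phi)$, and also $m(\phi^2)\le J(\phi)$ because $A-I$ is positive definite. Hence $\phi(x)^2=O(k)J(\phi)$ for all $\phi$. Choosing $g\phi=Ke_x$ and using (8) gives
$$\frac{g(x)^2}{K(x,x)}=\Omega\Big(\frac{\|g\|^2}k\Big)=\Omega\Big(\frac\Psi k\Big).$$
The state selected by the algorithm satisfies the same bound.

*Progress.* Adding $x$ to $C$ replaces $K$, after padding with zeros, by
$$K'=K-\frac{Ke_xe_x^\top K}{K(x,x)}.$$
Since $0\le K'\le K$, the new potential satisfies
$$\Psi'\le\mathbf 1^\top K^{p-1}K'K^{p-1}\mathbf 1=\Psi-\frac{g(x)^2}{K(x,x)}\le\big(1-\Omega(1/k)\big)\Psi.$$
Initially $\Psi\le S$, and the stopping threshold is at least $1/(2S^2)$. The algorithm therefore stops after $O(k\log S)$ iterations. ∎

### A.6 Proof of Theorem 5.2

Suppose $P$ is doubly stochastic. From a uniform start, the first $j$ states of the walk avoid $C$ with probability at least $1-j|C|/S$. For $1\le|C|\le S/4$, both norms of $Z^C$ are therefore at least
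$$\frac{\mathbf 1^\top Z^C\mathbf 1}S\ge\sum_{1\le j\le S/(2|C|)}(1+S^{-2})^{-j}\Big(1-\frac{j|C|}S\Big)\ge\frac S{16|C|}.$$

**Example 1.** Take $P=\mathbf 1\mathbf 1^\top/S$. All singular values of $Z$ after the first equal $(1+S^{-2})^{-1}$.

For the other examples, let $Q$ be the symmetric walk on a path of $n$ vertices, holding with probability $\frac12$ at each end. Its eigenvalues are $\cos(\pi j/n)$ for $0\le j<n$.

**Example 2.** Let $T$ be the shift on a directed cycle of length $n^2$, and let $P=\frac12(T\otimes I+I\otimes Q)$. The graph is a cylinder with $S=n^3$ vertices, so it is planar. The matrix $L$ is normal, with eigenvalues
$$S^{-2}+\tfrac12\big(1-e^{2\pi\mathrm il/n^2}\big)+\sin^2\frac{\pi j}{2n},\qquad0\le l<n^2,\quad0\le j<n.$$
If $j\ne0$, the real part is at least $n^{-2}$. If $j=0$ and $l\ne0$, the modulus is at least $|\sin(\pi l/n^2)|\ge n^{-2}$. Hence $\sigma_2\le n^2=S^{2/3}$.

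**Example 3.** Let $P=\frac12(Q\otimes I+I\otimes Q)$, the square gridworld with $S=n^2$. The eigenvalue of $L$ indexed by $(j,l)$ is at least $(j^2+l^2)/S$. At most $k$ pairs have $j^2+l^2<k/4$, so $\zeta_{k+1}\le4S/k$.

Put $r=\lceil S^{1/4}\rceil$ and, using grid distance, define
$$f(s)=\min\Big\{1,\ \frac{\log(1+\operatorname{dist}(s,C))}{\log(1+r)}\Big\}.$$
This function vanishes on $C$ and equals one outside $O(|C|\sqrt S)=o(S)$ states. For $j<r$, there are $O(|C|(j+1))$ edges at distance $j$ from $C$. Across each of them, $f$ changes by at most $1/((j+1)\log(1+r))$. Therefore $f^\top Lf=O(|C|/\log S)$, and
$$\|Z^C\|_2\ge\frac{\|f\|^2}{f^\top Lf}=\Omega\Big(\frac{S\log S}{|C|}\Big).\qquad∎$$

### A.7 Proof of Theorem 6.1

We first show that one episode preserves $\mathbb Q_t$. Let the initial marks $C\sim\mathbb Q_t$ be independent of the episode, and write $h(B)=\Pr(B\subseteq C)$. The new marks contain $B$ exactly when one of the following disjoint events occurs.

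- The episode avoids $B$, and $B\subseteq C$.
- For some $x\in B$, the episode avoids $B\setminus\{x\}$ and ends by marking $x$, and $B\setminus\{x\}\subseteq C$.

Let $\eta_x$ be the probability that the episode first enters $B$ at $x$, and let $W=\mathcal S\setminus(B\setminus\{x\})$. To end by marking $x$, the rest of the episode must be a closed walk in $W$. Along a closed walk the factors $z(s')/z(s)$ cancel. This continuation therefore has probability
$$\frac1{t+1}\sum_{j\ge0}\Big(\frac t{t+1}\Big)^jD_W^j(x,x)=(I+tL_W)^{-1}(x,x)=\frac{h(B)}{h(B\setminus\{x\})},$$
by Cramer's rule and Lemma 4.1. The new inclusion probability is
$$\Big(1-\sum_{x\in B}\eta_x\Big)h(B)+\sum_{x\in B}\eta_x\frac{h(B)}{h(B\setminus\{x\})}\,h(B\setminus\{x\})=h(B).$$
Inclusion probabilities determine the law, so $\mathbb Q_t$ is preserved.

Now apply the same episodes to two initial sets: the empty set, and an independent draw from $\mathbb Q_t$. The second process ends in a set $C\sim\mathbb Q_t$. The two processes agree on visited states, because the last visit determines the mark. The first has no marks elsewhere, so it ends in $C\cap V$. ∎

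### A.8 Proof of Theorem 6.2

For a single draw $C'$, Lemma 4.1 and the identity $K_tZ=Z-tK_t$ give
$$\mathbb E[Z^{C'}Z]=tK_tZ\le tZ.$$
Each entry of $Z^{C'}Z$ is thus at most the corresponding entry of $2tZ$ with probability at least $\frac12$. Also $Z^C\le Z^{C'}$ for every draw contained in $C$. Independence and a union bound over the $S^2$ entries give $Z^CZ\le2tZ$ with probability at least $1-\delta$.

On this event, every task $b\ge0$, with $z=Zb$, satisfies
$$\sum_{j\ge0}D_U^jz_U\le2t\,z_U,\qquad U=\mathcal S\setminus C.\tag{9}$$
The ratio $(D_U^jz_U)(s)/z(s)$ is the probability that the optimal policy from $s$ remains in $U$ at times $0,\dots,j$. So (9) proves the first claim.

Since $D_Uz_U\le z_U$, the terms in (9) decrease with $j$. For $n=\lceil4t\rceil$ this gives $D_U^nz_U\le\frac12z_U$, and by iteration $D_U^{ni}z_U\le2^{-i}z_U$.

By (1), $z-z_0=Z^Cb$ lies between $0$ and $z$ and vanishes on $C$. Each backup multiplies the error on $U$ by $D_U$, so
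$$0\le(z-z_j)_U\le D_U^jz_U.$$
Taking $i=\lceil\log_2(1/\varepsilon)\rceil$ proves the second claim. ∎
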